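# A Short Proof of the Corrected Rates for Deconvolving Kernel Regression With Right Censored Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ozkan (2021) states local and global expansions for the adjusted mean squared error of a kernel regression estimator whose covariate is both contaminated and right censored. There is one theorem for super smooth errors and one for ordinary smooth errors. We show by examples that both are false as printed, and we give a short proof of corrected versions with the same bandwidths and rates, and with exact constants.

The error and censoring distributions are known, and the censoring weights appear in the numerator of the estimator as well as the denominator. The censoring is either independent, with a finite weighted second moment, or of the kind used in Ozkan's calculations. Smoothness of the regression function and design is required only near the interval of estimation. We add one tail condition on the kernel and show that it cannot be omitted. A single elementary lemma gives both the bias and the ordinary smooth variance, uniformly on the interval.

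# CHAPTER 1. INTRODUCTION

A Nadaraya–Watson estimator can be adapted to measurement error by changing its kernel, and to censoring by weighting the uncensored observations. Ozkan [6] combines the two devices. His main results, Theorems 2.1 and 2.2 of [6], give the adjusted mean squared error at a point and over an interval. Our purpose is to obtain these expansions by a simpler argument.

The printed statements need four changes.

1. The censoring weight must appear in the numerator of the estimator, as it already does in the proofs of [6].
2. The leading constants must account for that weight.
3. The remainder $O(1/n)$ in the super smooth theorem must be dropped. This changes nothing where the leading constant is nonzero.
4. The kernel needs a tail condition.

Chapter 1 reviews earlier work and sets up the model. Chapter 2 contains the two theorems and their proofs. Chapter 3 gives a counterexample for each of the four points, and Chapter 4 concludes.

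## 1.1 Literature Review

Deconvolving kernels were introduced by Carroll and Hall [1] and Stefanski and Carroll [9]. Fan and Truong [5] used them for regression and proved the uncensored versions of the theorems considered here. Satten and Datta [8] expressed the Kaplan–Meier estimator as an average weighted by inverse censoring probabilities, and Zhu [11] used such weights in density deconvolution.

The closest work is [5], whose method is followed in [6]. There the mean is computed from joint densities by Fourier convolution and then expanded by Taylor's formula. For the ordinary smooth variance, one bounds the rescaled deconvolving kernels uniformly, constructs an envelope, and identifies a limit kernel. One then applies a lemma of Fan [4] on sequences of kernels and computes the norm of the limit. We know of no shorter complete proof of the exact pointwise expansion under local assumptions.

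Shorter calculations give less. Plancherel's identity bounds the variance from above under global boundedness assumptions, as in Thiam [10]. The survey of Delaigle and Hall [3] states the variance approximation for density estimation without proving it.

Our argument needs no joint densities, uniform bound on the rescaled kernels, limit kernel or lemma from [4]. The normalized square of the deconvolving kernel has convergent total mass and is at most $ch/y^2$, and these two facts suffice. The lemma that exploits them also gives the bias, and the global results follow by integration. We also prove the continuity needed in the variance calculation, which is not checked in [6].

The ingredients are classical, and our contribution is their arrangement and the corrections. Identity (2.6) goes back to [9] and is the starting point of Delaigle, Fan and Carroll [2]. Lemma 2.1 is a variant of Bochner's lemma as used by Parzen [7]. The integration by parts in Lemma 2.3(ii) is retained from [4, 5]. None of these results is assumed below.

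## 1.2 Model Construction

Let $X$ have density $f_X$, and let $m(x)=\mathbb E(Z\mid X=x)$. The error $E$ is independent of $(X,Z)$ and has known law $F_E$, with characteristic function $\varphi_E$. The censoring time $C$ has known distribution function $G$. Put

$$Y=X+E,\qquad W=\min(Y,C),\qquad \delta=I(Y\le C),\qquad \omega=\frac{\delta}{1-G(W)},$$

with $\omega=0$ when $\delta=0$. We observe $n$ independent copies of $(W,\delta,Z)$. Write $p=P(\delta=1)>0$ and $f_1=f_{X\mid\delta=1}$.

**Assumption M.** We have $\mathbb E[\omega^2(1+Z^2)]<\infty$, and for some nonnegative functions $\lambda$ and $w$,

$$\mathbb E(\omega\mid X,Z,E)=\lambda(X),\qquad \mathbb E(\omega^2\mid X,Z,E)=\lambda(X)\,w(Y). \tag{1.1}$$

Set $q=\lambda f_X$. Since $\omega\le\omega^2$, we also have $\mathbb E[\omega(1+Z^2)]<\infty$. Assumption M covers two settings. In checking them, note that $G(Y-)=G(Y)$ almost surely, because $Y$ has a density.

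**(I) Independent censoring.** Let $C$ be independent of $(X,Z,E)$, with $G(Y)<1$ almost surely and $\mathbb E[(1+Z^2)/(1-G(Y))]<\infty$. Then $\lambda=1$, $w=1/(1-G)$ and $q=f_X$.

**(II) The setting of the calculations in [6].** Here $\mathbb EZ^2<\infty$, $C$ is independent of $Y$, and $E$ is independent of $(X,\delta)$. In addition, $G(Y)=0$ whenever $\delta=1$, as asserted after [6, (2.9)]. Since $P(\delta=1\mid Y)=1-G(Y)$, it follows that $\delta=I(G(Y)=0)$ almost surely. Hence $\omega=\delta=\mathbb E(\delta\mid X,E)=\mathbb E(\delta\mid X)$. So Assumption M holds with $w=1$ and $q=pf_1$.

For a continuous real kernel $K$ and a bandwidth $h$, put $K_h(y)=h^{-1}K(y/h)$, $\varphi_K(t)=\int e^{itu}K(u)\,du$, and

$$L_h(y)=\frac1{2\pi}\int e^{-ity}\,\frac{\varphi_K(ht)}{\varphi_E(t)}\,dt. \tag{1.2}$$

Under the hypotheses of either theorem below, this integral converges absolutely. It is real by conjugate symmetry, and it equals $h^{-1}K^Z(y/h)$ in the notation of [6]. The estimators are

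$$\hat f(x)=\frac1n\sum_{j=1}^n\omega_jL_h(x-W_j),\qquad \hat m(x)=\frac1{n\hat f(x)}\sum_{j=1}^n\omega_jZ_jL_h(x-W_j). \tag{1.3}$$

The displayed definition [6, (1.14)] omits $\omega_j$ from the second sum. The identity [6, (2.34)], on which both proofs there rest, requires (1.3).

# CHAPTER 2. THE RATE OF CONVERGENCE

Fix an integer $k\ge1$ and an interval $[a,b]$. We read smoothness on $[a,b]$ as smoothness on an open interval $I\supset[a,b]$. All $O$ and $o$ terms in this chapter are uniform in $x\in[a,b]$, and $c$ denotes a constant that may change from line to line.

**Assumption A.** $h=h_n\to0$.

**Assumption B.**

- **(B1)** $\varphi_E$ has no zeros.
- **(B2)** $q$ is $k$ times differentiable on $I$, and $f_1$ is bounded away from zero on $[a,b]$.
- **(B3)** $m$ has a continuous $k$th derivative on $I$.
- **(B4)** $u\mapsto\mathbb E(Z^2\mid X=u)$ is continuous on $I$.

**Assumption C.**

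- **(C1)** $\int K=1$, and $\int u^jK(u)\,du=0$ for $1\le j<k$.
- **(C2)** $\mu_k=\int u^kK(u)\,du$ converges absolutely and is nonzero.
- **(C3)** $|u|^{k+1}K(u)\to0$ as $|u|\to\infty$.

Condition (C3) is the added tail condition. It holds if $\varphi_K$ has $k+2$ integrable derivatives, a condition of the form imposed in [6, (D2)] for ordinary smooth errors. It also holds for the Gaussian kernel and for the second order kernel [6, (3.6)].

The adjusted mean squared error is

$$R_n(x)=\mathbb E\left([\hat m(x)-m(x)]\frac{\hat f(x)}{f_1(x)}\right)^2,$$

where $\hat f$ is cancelled before the expression is evaluated. By (1.3), $[\hat m(x)-m(x)]\hat f(x)$ is the average of $n$ independent copies of

$$T_x=\omega\,[Z-m(x)]\,L_h(x-Y).$$

Here we used that $W=Y$ whenever $\omega\ne0$. Therefore

$$f_1(x)^2R_n(x)=\left(1-\frac1n\right)(\mathbb ET_x)^2+\frac1n\,\mathbb ET_x^2. \tag{2.1}$$

The bias constant in both theorems is

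$$a_k(x)=\frac{(-1)^k\mu_k}{k!\,f_1(x)}\left[(mq)^{(k)}(x)-m(x)q^{(k)}(x)\right]. \tag{2.2}$$

In setting (II), this is exactly the constant printed in [6].

## 2.1 Case 1: Super Smooth Distribution

**Theorem 2.1.** Assume M, B and C. Suppose that, for some $d_0,\beta,\gamma>0$ and some real $\beta_0$,

$$|\varphi_E(t)|\ge d_0|t|^{\beta_0}\exp(-|t|^\beta/\gamma)\quad\text{for all large }|t|. \tag{2.3}$$

Let $\varphi_K$ vanish outside $[-T_0,T_0]$, and take $h=d(\log n)^{-1/\beta}$ with $d>T_0(2/\gamma)^{1/\beta}$. Then, uniformly on $[a,b]$,

$$R_n(x)=\left[d^{2k}a_k(x)^2+o(1)\right](\log n)^{-2k/\beta}, \tag{2.4}$$

and

$$\int_a^bR_n(x)\,dx=\left[d^{2k}\int_a^ba_k(x)^2\,dx+o(1)\right](\log n)^{-2k/\beta}. \tag{2.5}$$

When the leading constant is nonzero, each formula is equivalent to the form "leading term times $1+o(1)$, plus $O(1/n)$" used in [6]. When the constant is zero, that form can fail (Example 3).

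The proof uses two lemmas, both of which also serve in Case 2.

**Lemma 2.1.** Let $j\ge0$ be an integer. Suppose that $\int|y^jQ_h(y)|\,dy\le c$ and that, for every $\eta>0$,

$$\sup_{|y|>\eta}|Q_h(y)|+\int_{|y|>\eta}|y^jQ_h(y)|\,dy\longrightarrow0\qquad(h\to0).$$

Let the functions $g_x$, $x\in[a,b]$, have bounded $L^1$ norms. Suppose that $g_x(y)=P_x(y)+o(|y|^j)$ as $y\to0$, uniformly in $x$, where the $P_x$ are polynomials of degree at most $j$ with bounded coefficients. Then $\int Q_h\,(g_x-P_x)\to0$ uniformly in $x$.

*Proof.* Given $\epsilon>0$, choose $\eta$ so that $|g_x(y)-P_x(y)|\le\epsilon|y|^j$ for $|y|\le\eta$. For $|y|>\eta$ we have $|P_x(y)|\le c_\eta|y|^j$. Hence

$$\left|\int Q_h\,(g_x-P_x)\right|\le c\epsilon+\|g_x\|_1\sup_{|y|>\eta}|Q_h(y)|+c_\eta\int_{|y|>\eta}|y^jQ_h(y)|\,dy.$$

Let $h\to0$, and then $\epsilon\to0$. ∎

**Lemma 2.2.** Assume M, A, B and C, and let (1.2) converge absolutely. Then

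$$\mathbb ET_x=h^k\,[f_1(x)a_k(x)+o(1)].$$

*Proof.* Taking the expectation inside (1.2) cancels $\varphi_E$, so Fourier inversion gives

$$\mathbb EL_h(y-E)=K_h(y). \tag{2.6}$$

Now condition $T_x$ successively on $(X,Z,E)$, on $(X,Z)$ and on $X$. By (1.1) and (2.6),

$$\mathbb ET_x=\int K_h(y)g_x(y)\,dy,\qquad g_x(y)=[m(x-y)-m(x)]\,q(x-y).$$

The norms $\|g_x\|_1\le\mathbb E[\omega|Z|]+|m(x)|\,\mathbb E\omega$ are bounded.

Expand the first factor of $g_x$ to order $k$ and the second to order $k-1$. The first factor is $O(|y|)$, and $m^{(k)}$ and $q^{(k-1)}$ are uniformly continuous near $[a,b]$. Thus $g_x(y)=P_x(y)+o(|y|^k)$ uniformly, where $P_x$ has degree at most $k$ and bounded coefficients, and $P_x(0)=0$. By Leibniz's rule, its coefficient of $y^k$ is

$$(-1)^k\sum_{i=1}^k\frac{m^{(i)}(x)\,q^{(k-i)}(x)}{i!\,(k-i)!}=\frac{f_1(x)a_k(x)}{\mu_k}.$$

Apply Lemma 2.1 with $j=k$ and $Q_h=h^{-k}K_h$. Its integral conditions follow from (C2), and its supremum condition from (C3). Finally, $\int Q_hP_x=f_1(x)a_k(x)$ by (C1). ∎

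*Proof of Theorem 2.1.* Choose $\gamma'\in(0,\gamma)$ with $\theta=2(T_0/d)^\beta/\gamma'<1$. By (B1) and (2.3), $1/|\varphi_E(t)|\le c\exp(|t|^\beta/\gamma')$ for all $t$. The integrand in (1.2) vanishes for $|t|>T_0/h$, so $\sup|L_h|\le ch^{-1}n^{\theta/2}$. Consequently

$$n^{-1}\mathbb ET_x^2\le ch^{-2}n^{\theta-1}=o(h^{2k}).$$

Now (2.1) and Lemma 2.2 give (2.4), and integration gives (2.5). ∎

## 2.2 Case 2: Ordinary Smooth Distribution

**Assumption D.** For some $\beta>0$:

- **(D1)** $\varphi_E$ is locally absolutely continuous. As $t\to\infty$, $t^\beta|\varphi_E(t)|\to d_*\in(0,\infty)$ and $\varphi_E'(t)=O(t^{-\beta-1})$.
- **(D2)** $\int|t|^\beta(|\varphi_K(t)|+|\varphi_K'(t)|)\,dt<\infty$ and $\int|t^\beta\varphi_K(t)|^2\,dt<\infty$.
- **(D3)** $w$ is continuous on $I$.

The first two conditions are weaker forms of [6, (D1), (D4)], once the missing factor $t^\beta$ is restored in the first limit there. The third is automatic in setting (II). In setting (I), it holds when $G$ is continuous and less than one on $I$.

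Put $\tau_x^2(u)=\mathbb E([Z-m(x)]^2\mid X=u)$, and define

$$\kappa=\frac1{2\pi d_*^2}\int|t^\beta\varphi_K(t)|^2\,dt,\qquad \xi(x)=\frac{\kappa\,w(x)}{f_1(x)^2}\int\tau_x^2(x-e)\,q(x-e)\,F_E(de).$$

In setting (II), $\xi$ is $p$ times the constant [6, (2.47)], with $\tau$ there read as $\tau^2$.

**Theorem 2.2.** Assume M, A, B, C and D. Then, uniformly on $[a,b]$,

$$R_n(x)=[a_k(x)^2+o(1)]\,h^{2k}+\frac{\xi(x)+o(1)}{nh^{2\beta+1}}, \tag{2.7}$$

and

$$\int_a^bR_n(x)\,dx=\left[\int_a^ba_k^2+o(1)\right]h^{2k}+\frac{\int_a^b\xi+o(1)}{nh^{2\beta+1}}. \tag{2.8}$$

If $h=c_0n^{-1/(2k+2\beta+1)}$ with $c_0>0$, both quantities are $O(n^{-2k/(2k+2\beta+1)})$.

At this bandwidth the two terms have the same order. The remainders therefore combine into the factor $1+o(1)$ of [6], unless both leading constants vanish.

**Lemma 2.3.** Under (B1), C, (D1) and (D2):

(i) $h^{2\beta+1}\int L_h^2\to\kappa$ as $h\to0$;

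(ii) $\sup_y|yL_h(y)|=O(h^{-\beta})$;

(iii) if $s$ is integrable on $\mathbb R$ and continuous on $I$, then $s*F_E$ is continuous on $I$.

*Proof.* By (B1) and (D1), $|1/\varphi_E(t)|\le c(1+|t|^\beta)$. Also, $(1/\varphi_E)'$ is locally integrable and is $O(|t|^{\beta-1})$ at infinity. By (C2), $\varphi_K$ and $\varphi_K'$ are bounded.

(i) Plancherel's identity and dominated convergence give

$$h^{2\beta+1}\int L_h^2=\frac1{2\pi}\int\frac{h^{2\beta}|\varphi_K(t)|^2}{|\varphi_E(t/h)|^2}\,dt\longrightarrow\kappa.$$

For the other parts we use integration by parts. Let $\psi$ be bounded or integrable, and locally absolutely continuous with $\psi'\in L^1$. Its inverse Fourier transform $\check\psi$ satisfies, as a distribution,

$$y\check\psi(y)=\frac1{2\pi i}\int e^{-ity}\psi'(t)\,dt. \tag{2.9}$$

The right side is continuous and bounded by $\|\psi'\|_1$.

(ii) Take $\psi(t)=\varphi_K(ht)/\varphi_E(t)$, so that $\check\psi=L_h$. The product rule and (D2) give, for $h\le1$,

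$$\|\psi'\|_1\le c+ch^{-\beta}\int\left[(1+|t|^\beta)|\varphi_K'(t)|+|t|^{\beta-1}|\varphi_K(t)|\right]dt=O(h^{-\beta}).$$

(iii) Take $\psi=\varphi_E$. By (2.9), $e\,F_E(de)$ has a bounded continuous density $r$. Fix $y_0\in I$. Choose a continuous, compactly supported $\chi:\mathbb R\to[0,1]$ that equals one near zero and satisfies $y_0-\operatorname{supp}\chi\subset I$.

Then $s*(\chi F_E)$ is continuous at $y_0$ by dominated convergence. The measure $(1-\chi)F_E$ has the bounded continuous density $(1-\chi(e))r(e)/e$, so its convolution with $s\in L^1$ is continuous everywhere. ∎

*Proof of Theorem 2.2.* By (1.1) and the independence of $E$ from $(X,Z)$,

$$\mathbb ET_x^2=\int L_h(y)^2\,v_x(x-y)\,dy,\qquad v_x=w\cdot\big[(\tau_x^2q)*F_E\big].$$

The norms $\|v_x\|_1=\mathbb E(\omega^2[Z-m(x)]^2)$ are bounded. Moreover,

$$\tau_x^2q=s_2-2m(x)s_1+m(x)^2s_0,\qquad s_i(u)=q(u)\,\mathbb E(Z^i\mid X=u),$$

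and each $s_i$ is integrable on $\mathbb R$ and continuous on $I$. By Lemma 2.3(iii) and (D3), $v_x(y)$ is jointly continuous on $[a,b]\times I$. Hence $v_x(x-y)=v_x(x)+o(1)$ uniformly as $y\to0$.

Let $Q_h=h^{2\beta+1}L_h^2$. By Lemma 2.3(i) and (ii),

$$\int Q_h\to\kappa,\qquad 0\le Q_h(y)\le\frac{ch}{y^2}.$$

So Lemma 2.1 applies with $j=0$, $g_x(y)=v_x(x-y)$ and $P_x=v_x(x)$. It gives

$$h^{2\beta+1}\mathbb ET_x^2=\kappa v_x(x)+o(1)=f_1(x)^2\xi(x)+o(1).$$

Substituting this and Lemma 2.2 into (2.1) proves (2.7). Integration proves (2.8). The stated rate follows because $a_k$ and $\xi$ are bounded on $[a,b]$. ∎

# CHAPTER 3. EXAMPLES

## 3.1 Introduction

This chapter shows why the four changes in Chapter 1 are needed. Nothing here is used in the proofs above.

## 3.2 Data Generation

Take $k=2$, $x=1/2$, $[a,b]=[0.4,0.6]$ and $I=(0.35,0.65)$. Let $f_X$ be a smooth density supported in $[0,1]$ and equal to one on $[0.2,0.8]$. Let $E$ have density $3(1-e)^2$ on $(0,1)$. Then

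$$\varphi_E(t)=\frac{3i}{t}+\frac6{t^2}+\frac{6i(e^{it}-1)}{t^3},\qquad \operatorname{Re}\varphi_E(t)=\frac{6(t-\sin t)}{t^3}>0.$$

This error is ordinary smooth of order one. It also satisfies the lower bound (2.3), which is the only part of super smoothness assumed in [6, Theorem 2.1].

Let $C$ equal $0$ or $2$ with equal probabilities, independently of $(X,Z,E)$. Then $\delta=I(C=2)$, so $E$ is independent of $(X,\delta)$, as [6] requires. We are in setting (I), with $p=1/2$, $f_1=q=f_X$, $\omega=2\delta$, and $w=2$ on $I$.

In Examples 1–3, the kernel is a symmetric second order Schwartz function $K_0$ with compactly supported Fourier transform.

## 3.3 Discussion & Results

**Example 1 (The weight in the numerator).** Let $Z=(X-\tfrac12)^2-\sigma^2$, where $\sigma^2=\mathbb E(X-\tfrac12)^2$, so that $\mathbb EZ=0$. For the estimator printed in [6, (1.14)], the adjusted error at $x$ is $n^{-1}\sum_j L_h(x-W_j)[Z_j-m(x)\omega_j]$. By (2.6), its mean is

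$$\tfrac12K_h*(mf_X)(x)+\tfrac12L_h(x)\,\mathbb EZ-m(x)\,K_h*f_X(x)\longrightarrow\frac{\sigma^2}2.$$

Its second moment therefore does not tend to zero, which contradicts both printed theorems.

**Example 2 (The constants).** Keep the same $Z$ and use (1.3). Then (2.2) gives $a_2(x)=\mu_2$, whereas the formula in [6] gives $\mu_2/2$. Also, $\xi(x)$ is positive and is twice the constant in [6].

**Example 3 (The remainder $O(1/n)$).** Let $Z$ be an independent symmetric random sign. Then $m=0$ and $a_2=0$, so the printed super smooth theorem asserts that $R_n(x)=O(1/n)$. However, (2.1), (2.6) and Jensen's inequality give

$$nR_n(x)=2\,\mathbb EL_h(x-Y)^2\ge2\,\mathbb EK_h(x-X)^2\ge c/h\longrightarrow\infty.$$

**Example 4 (The tail of the kernel).** Let $S$ be a real even Schwartz function with $S(0)=1$, whose Fourier transform has compact support not containing zero. Set

$$K(u)=K_0(u)+\sum_{j\ge1}j^{-2}4^{-j}\,[S(u-2^j)+S(u+2^j)].$$

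All moments of $S$ vanish, so $K$ satisfies (C1) and (C2). Its Fourier transform has compact support. Also, $K(2^j+u)=j^{-2}4^{-j}[S(u)+o(1)]$ uniformly for $|u|\le1$ as $j\to\infty$.

Take $Z=m(X)$, where $m$ is square integrable and vanishes outside $J=[0.2,0.3]$. Assumptions M and B hold, and $\mathbb ET_x=\int_JK_h(x-u)m(u)\,du$.

Suppose that $R_n(x)=O(h^4)$ for every such $m$, with the bandwidth of Theorem 2.1. Since $R_n(x)\ge(\mathbb ET_x)^2$, the uniform boundedness principle gives $\int_JK_h(x-u)^2\,du=O(h^4)$.

The sequence $1/h_n$ tends to infinity with bounded increments, so $1/(4h_n)=2^j+O(1)$ along a subsequence. Along it,

$$\int_JK_h(x-u)^2\,du=\frac1h\int_{0.2/h}^{0.3/h}K^2\ge\frac{c}{h\,j^4\,16^j}\ge\frac{c\,h^3}{\log^4(1/h)}.$$

This is a contradiction. Thus even the rate in Theorem 2.1 can fail without (C3).

# CHAPTER 4. CONCLUSION AND FUTURE STUDIES

The adjusted error is a sample mean, so its risk is determined by two moments. Lemma 2.1 evaluates the first moment for both error types and the second moment for ordinary smooth errors. For super smooth errors, a supremum bound makes the second moment's contribution negligible. With the corrections described above, this gives all the local and global rates stated in [6].

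As in [6], the results concern the adjusted error and treat $G$ and $F_E$ as known. Replacing $G$ by its Kaplan–Meier estimator makes the summands dependent, and that case would need a further argument.

# REFERENCES

[1] R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *Journal of the American Statistical Association* 83 (1988), 1184–1186.

[2] A. Delaigle, J. Fan and R. J. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. *Journal of the American Statistical Association* 104 (2009), 348–359.

[3] A. Delaigle and P. Hall. Kernel methods and minimum contrast estimators for empirical deconvolution. arXiv:1003.0315 (2010).

[4] J. Fan. Asymptotic normality for deconvolution kernel density estimators. *Sankhyā, Series A* 53 (1991), 97–110.

[5] J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *The Annals of Statistics* 21 (1993), 1900–1925.

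[6] E. Ozkan. *Deconvolving Kernel Regression Function Estimation Based On Right Censored Data.* PhD thesis, The University of Texas at Arlington, 2021.

[7] E. Parzen. On estimation of a probability density function and mode. *The Annals of Mathematical Statistics* 33 (1962), 1065–1076.

[8] G. A. Satten and S. Datta. The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. *The American Statistician* 55 (2001), 207–210.

[9] L. A. Stefanski and R. J. Carroll. Deconvolving kernel density estimators. *Statistics* 21 (1990), 169–184.

[10] B. Thiam. Partial heteroscedastic deconvolution estimation in nonparametric regression. arXiv:2601.20341 (2026).

[11] W. Zhu. *Asymptotic Normality of the Deconvolution Kernel Density Estimators Based on Independent as well as Strong Mixing Right Censored Data.* PhD thesis, The University of Texas at Arlington, 2020.
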